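# Instance-Optimal Testing of Discrete Distributions in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far an unknown distribution must be from a known reference before $m$ samples reveal the difference. For a general reference, the answer was known in $\ell_p$ for $1\le p\le2$ and $p=\infty$. We give one formula, in terms of $k$-way collisions, that applies to every reference and every symmetric norm.

The formula is always a lower bound. A single tester, which is not told the norm, attains it for all symmetric norms at once with $O(m\log^{1/4}m)$ samples. The exponent $1/4$ is optimal. For Orlicz norms, including every $\ell_p$, the formula is exact up to absolute constants. Evaluating it for $2<p<\infty$ solves a problem left open by Chhor and Carpentier. It also shows that the rate Waggoner proposed for uniformity testing holds exactly when $p$ is an integer.

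We further determine the rates of uniformity testing, worst-case identity testing and closeness testing, up to absolute constants, in every symmetric norm.

## 1. Introduction

Which changes to a distribution can be noticed from a small sample? The usual answer fixes a metric and designs a tester for it. This paper asks what can be said for all label-invariant norms together.

In *identity testing*, we are given a distribution $B$ on $\{1,\dots,n\}$ and samples from an unknown distribution $A$. We must tell $A=B$ from $\|A-B\|\ge\epsilon$. A bound is *instance-optimal* if it is tight for each individual $B$. Valiant and Valiant [16] proved such a bound for $\ell_1$, Chhor and Carpentier [9] for $1\le p\le2$, and Kotekal, Chhor and Gao [13] for $\ell_\infty$. The three results use different statistics, and they leave open the range $2<p<\infty$.

### 1.1 Motivations for Symmetric Norms

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms, the total deviation on the $s$ worst coordinates (the top-$s$ norm), and sums and maxima of these.

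Waggoner [18] showed that the choice of norm changes testing qualitatively. For $p>1$, uniformity can be tested with a sample size independent of $n$, and the dependence on $n$ reverses direction at $p=4/3$. He asked about $2<p<\infty$, about testing two unknown distributions, and about other metrics. Treating all symmetric norms answers the first two questions and explains the exponent $4/3$.

The general setting also raises a new question. An analyst may not know in advance which kind of deviation matters, so we ask what it costs to be competitive in every norm simultaneously.

### 1.2 Organization

Section 2 gives the formula and the main results. Sections 3–5 contain precise statements and proof sketches. Section 6 discusses the literature and open problems. Full proofs are in the appendix.

## 2. Summary and Key Themes

Throughout, $n\ge2$, and norms are symmetric with $\|e_1\|=1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A tester may err with probability $1/3$. The *testing radius* $\epsilon^*(B,m)$ is the infimum of those $\epsilon$ for which identity to $B$ can be tested with $m$ samples.

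Order the coordinates so that $B_1\ge B_2\ge\cdots$, and put
$$\lambda_i=mB_i,\qquad \sigma=1+\sqrt{mB_1(1-B_1)},\qquad h(x,y)=\frac{x^2}{x+y},$$
with $h(0,0)=0$.

**Definition.** A vector $\xi=(\xi_2,\dots,\xi_n)$ of independent nonnegative random variables is *hidden* if
$$\mathbb E\xi_i\le\lambda_i\ \text{ for all } i,\qquad \sum_{i\ge2}h\big(\mathbb E\xi_i^k,\lambda_i^k\big)\le k^k\ \text{ for all integers } k\ge2. \tag{1}$$
Let $R$ be the supremum of those $r$ for which some hidden $\xi$ has $\Pr[\|\xi\|\ge r]\ge1/2$. Set
$$\rho(B,m)=\frac{\sigma+R}{m}.$$

One should think of $\xi_i$ as the size of a change in the expected count of coordinate $i$. Up to a factor $k!$, the quantity $\lambda_i^k$ is the usual number of $k$-way collisions at that coordinate, and $\mathbb E\xi_i^k$ is the signal that the change leaves in them. Condition (1) says that the signal is small at every order. It does not involve the norm.

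**Summary Theorem 1.** *For every reference and every symmetric norm, $\epsilon^*(B,m)\ge c\rho(B,m)$. One tester, given only $B$ and $m$, achieves radius $C\rho(B,m)$ in all symmetric norms using $O(m\log^{1/4}(2m))$ samples. The logarithmic factor cannot be improved. For Orlicz norms, $\epsilon^*(B,m)\asymp\rho(B,m)$.*

### 2.1 One convex body for each problem

When the reference is uniform or worst-case, no logarithmic factor is needed.

**Summary Theorem 2.** *For each problem in Table 1 and every symmetric norm, the radius achievable with $m$ samples is $\asymp\max\|v\|$, where $v$ ranges over the listed subset of $\mathbb R^n$.*

| Problem | Set of perturbations |
|---|---|
| Uniformity | $\mathcal U=\{v:\lVert v\rVert_1\le1,\ \lVert v\rVert_k\le \frac km+\sqrt{\frac{k}{mn^{1-1/k}}}\text{ for }k=2,3,\dots\}$ |
| Identity, worst $B$ | $\mathcal I=\{v:\lVert v\rVert_1\le1,\ \lVert v\rVert_{4/3}\le m^{-1/2}\}$ |
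| Closeness ($B$ also unknown) | $\mathcal I+\{v:\lVert v\rVert_1\le1,\ \lVert v\rVert_2\le m^{-3/4}\}$ |

*Table 1. Results summary. The sets do not depend on the norm.*

The second row explains the exponent $4/3$. An optimal $\ell_{4/3}$ identity tester is worst-case optimal in every symmetric norm.

### 2.2 Integer and non-integer $p$

Collisions have integer orders, and the rates reflect this. Suppose $k<p<k+1$. A perturbation can be masked by the noise in the $k$-way collisions while being too small to create $(k+1)$-way collisions. This gives a regime that is absent for integer $p$.

## 3. Identity Testing for Every Symmetric Norm

The tester uses two subroutines, specified in Appendix B.1. The *mass test* rejects when a weighted count is much larger than expected. The *collision test* of order $k$ estimates a weighted sum of $|A_i-B_i|^k$ on each of several groups of coordinates, and then combines the groups.

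Define buckets
$$G_j=\{i\ge2:2^{-j-1}<\lambda_i\le2^{-j}\},\qquad j\in\mathbb Z.$$
A bucket is *light* if $j\ge0$ and $\sum_{i\in G_j}\lambda_i\le2^{j/2}$. The *tail* $T$ consists of the light buckets and the coordinates with $\lambda_i=0$. The other nonempty buckets are *main*. Let $J$ be their number, or $1$ if there are none.

A main bucket has $-1-\log_2m<j\le2\log_2m$. Hence
$$J\le3\log_2m+2,\qquad \sum_{i\in T}\lambda_i^2\le\sum_{j\ge0}2^{-j/2}\le4. \tag{2}$$

**Algorithm 1: Norm-oblivious identity tester.** On input $B$ and $m$, set $K=J^{1/4}$.

1. Draw $m$ samples. Reject if the count of coordinate $1$ differs from $mB_1$ by at least $10\sigma$.
2. Draw $\mathrm{Poi}(m)$ samples. With unit weights, run the mass test on $T$ and on each main bucket with $j\ge0$. Also run the collision test of order $2$ on $T$ with unit weights.
3. Draw $\mathrm{Poi}(Km)$ samples. For $2\le k\le m$, run the collision test of order $k$ with the main buckets as groups. On $G_j$ use the weight $\big(1+\sum_{i\in G_j}(K\lambda_i/k)^k\big)^{-1/2}$.
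4. Accept if no test rejects.

**Theorem 3.1.** *Algorithm 1 can be run with $O(mJ^{1/4})$ samples. It accepts $B$ with probability at least $2/3$. It rejects $A$ with probability at least $2/3$ whenever $\|A-B\|\ge C\rho(B,m)$ in some symmetric norm.*

If $A$ triggers none of the tests, we redistribute the entries of $|A-B|$ at random. After scaling, this produces hidden vectors of comparable norm, whichever symmetric norm is used.

**Theorem 3.2.** *For every symmetric norm, $B$ and $m$, we have $\epsilon^*(B,m)\ge c\rho(B,m)$.*

For this bound we expand a Poisson mixture by collision order. Each order is charged either in total variation or in $\chi^2$, whichever is cheaper. The function $h$ records this choice.

The next theorem shows that both the oblivious tester and the formula need the logarithmic factor.

**Theorem 3.3.** *There is a sequence of pairs $(B,m)$, with $m\to\infty$, on which each of the following tasks requires $\Omega(m\log^{1/4}m)$ samples for every fixed $t\ge1$:*

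1. *achieving radius $t\epsilon^*(B,m)$ in all symmetric norms with one tester;*
2. *achieving radius $t\rho(B,m)$ in one particular symmetric norm, which is known to the tester.*

The reference is a dyadic Zipf distribution with $J$ scales. The adversary perturbs $\sqrt J$ of them, chosen at random.

## 4. Identity Testing for Orlicz and $\ell_p$ Norms

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$ and $\Phi(1)=1$. Its Orlicz norm is
$$\|v\|=\inf\Big\{r>0:\sum_i\Phi(|v_i|/r)\le1\Big\}.$$
This covers $\ell_p$ for finite $p$. Up to absolute constants it also covers $\ell_\infty$ (take $p=\log_2n$) and the top-$s$ norms (take $\Phi(x)\propto(x-\frac1{2s})_+$).

**Theorem 4.1.** *For every Orlicz norm, $\epsilon^*(B,m)\asymp\rho(B,m)$. The constants do not depend on $\Phi$.*

A random vector with large Orlicz norm keeps a large median norm when its coordinates are made independent. This lets us separate the moments of far perturbations from the moments allowed by (1). The separating hyperplane supplies the weights for the tests.

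**Theorem 4.2.** *Let $2\le p<\infty$, $k=\lfloor p\rfloor$ and $\theta=k+1-p$. Let $I\ge1$ be the least index with $\sum_{i>I}\lambda_i^{k+1}\le1$. In $\ell_p$, up to constants depending only on $p$,*
$$m\,\epsilon^*(B,m)\asymp_p\ \sigma+\Big(\sum_{i\ge2}\lambda_i^p\Big)^{1/(2p)}+\Big(\sum_{i>I}\lambda_i^k\Big)^{\theta/(2p)}.$$

Substituting the uniform distribution and writing $q=p/(p-1)$ gives
$$\epsilon^*\asymp_p\begin{cases}1/m,&m\le n^{1-1/k},\\[2pt] m^{-1}\big(m^k/n^{k-1}\big)^{\theta/(2p)},&n^{1-1/k}\le m\le n^{1-1/(k+1)},\\[2pt] \big(mn^{1/q}\big)^{-1/2},&m\ge n^{1-1/(k+1)}.\end{cases}$$
The rate proposed in [18, Section 4] is the maximum of the first and third expressions. It is correct for integer $p$. For other $p$, it is too small at $m=n^{1/q}$ by a factor of order $n^{(p-k)(k+1-p)/(2p^2)}$.

## 5. Uniformity, Worst-Case Identity and Closeness Testing

In closeness testing, both distributions are unknown and the tester draws $m$ samples from each. Put
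$$\alpha=\max_{v\in\mathcal I}\|v\|,\qquad \beta=\max\{\|v\|:\|v\|_1\le1,\ \|v\|_2\le m^{-3/4}\}.$$

**Theorem 5.1.** *In every symmetric norm:*

1. *the uniformity radius is $\asymp\max_{v\in\mathcal U}\|v\|$;*
2. *$\sup_B\epsilon^*(B,m)\asymp\alpha$;*
3. *the closeness radius is $\asymp\alpha+\beta$.*

*In each case one tester works for all symmetric norms.*

For example, take $\ell_p$ with $1<p\le2$ on an arbitrarily large domain. Hölder's inequality, which is tight on flat vectors, gives $\alpha+\beta\asymp m^{-1/2}+m^{-3/(2q)}$. For fixed $p$ and small $\epsilon$, closeness testing therefore takes $\Theta(\max\{\epsilon^{-2},\epsilon^{-2q/3}\})$ samples. Its transition is at $p=3/2$.

## 6. Prior and Future Work

### 6.1 Discussion of Prior Work

The closest results are the instance-optimal bounds of [16, 9, 13]. The case $2<p<\infty$ is raised in [9], as recorded in [13]. The $\ell_1$ theory is developed further in [2, 5, 11, 20]. As in [16], our upper and lower bounds differ by a constant factor in the distance.

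The $\ell_{4/3}$ upper bound used for Theorem 5.1 also follows from [9]. The middle term of Theorem 4.2 has a known counterpart for Gaussian observations [12, 10]. The last term has no such counterpart. The use of $k$-way collisions is suggested by a footnote in [18].

Bun, Desai and Ferreira Pinto [7] treat distances defined by arbitrary Boolean function classes, with a quadratic gap between their reference-specific bounds. For the uniform reference, Blanc, Canonne and Waingarten [6] compete, within polylogarithmic factors, with a tester that knows the alternative up to relabeling. Costs of adaptation in testing go back to Spokoiny [15].

Several of our tools are established ones:

- Bucketing comes from [3].
- Product priors and convex duality are central to [12], and paired perturbations to [14].
- Poisson moment comparisons and Charlier expansions appear in [17, 19].
- The independence step in Theorem 4.1 is a form of the correlation gap [1].
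- Our closeness arguments adapt sample-based flattening [11] and masking by heavy elements [4, 17, 8].

### 6.2 Future Work

We have not determined the dependence on the failure probability, or reference-specific rates for closeness testing. Theorem 3.3 shows that $\rho$ is not accurate up to constants for every symmetric norm. A formula with that accuracy would need to account for dependence between scales.

## References

1. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA, 2010.
2. S. Balakrishnan, L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.*, 2019.
3. T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, P. White. Testing random variables for independence and identity. FOCS, 2001.
4. T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. *J. ACM*, 2013.
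5. E. Blais, C. Canonne, T. Gur. Distribution testing lower bounds via reductions from communication complexity. CCC, 2017.
6. G. Blanc, C. Canonne, E. Waingarten. Instance-optimal uniformity testing and tracking. FOCS, 2025.
7. M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.
8. S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
9. J. Chhor, A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.
10. J. Chhor, R. Mukherjee, S. Sen. Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. *Bernoulli*, 2024.
11. I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
12. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
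13. S. Kotekal, J. Chhor, C. Gao. Locally sharp goodness-of-fit testing in sup norm for high-dimensional counts. arXiv:2409.08871.
14. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.
15. V. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 1996.
16. G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 2017.
17. P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
18. B. Waggoner. $\ell_p$ testing and learning of discrete distributions. ITCS, 2015. arXiv:1412.2314.
19. Y. Wu, P. Yang. Polynomial methods in statistical inference: theory and practice. *Found. Trends Commun. Inf. Theory*, 2020.
20. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951.

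# Appendix

## A. Preliminaries

**Norms.** We write $v_S$ for the restriction of $v$ to $S$, and pad short vectors with zeros. A symmetric norm is monotone in each $|v_i|$ and satisfies $\|v\|_\infty\le\|v\|\le\|v\|_1$. Merging two nonnegative entries $(x,y)$ into $(x+y,0)$ cannot decrease it, because $(x,y)$ is a convex combination of $(x+y,0)$ and $(0,x+y)$.

**The function $h$.** It increases in $x$, decreases in $y$, and is jointly convex and homogeneous of degree one. In particular it is subadditive. Also
$$\tfrac12\min\{x,x^2/y\}\le h(x,y)\le\min\{x,x^2/y\},\qquad x\le h(x,y)+\sqrt{y\,h(x,y)}. \tag{3}$$
We have $h(tx,y)\le t\,h(x,y)$ for $0\le t\le1$. So if $\xi$ satisfies (1) with right sides $C\lambda_i$ and $(Ck)^k$, where $C\ge1$, then $\xi/C$ is hidden.

**Poisson sampling.** Put $a=m(A-B)$, so that $|a_i|\le m$ and $\|a\|_1\le2m$. Upper bounds use independent counts $X_i\sim\mathrm{Poi}(\lambda_i+a_i)$, where $m$ may be any positive real. By Markov's inequality, $100m$ samples simulate these counts except with probability $0.01$.

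When only $m$ samples are allowed, we use the parameter $m/C$. This costs a constant factor in the radius, because each bound in Theorems 4.1 and 5.1, multiplied by $m$, is nondecreasing in $m$.

**Divergences.** Let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This is subadditive over products and satisfies $d_{TV}^2\le H^2\le\chi^2$. We also use the identity
$$\sum_x\frac{\mathrm{Poi}(y+z)(x)\,\mathrm{Poi}(y+z')(x)}{\mathrm{Poi}(y)(x)}=e^{zz'/y}. \tag{4}$$

**Lemma A.1.**

*(a) If $Y_i\in[0,1]$ are independent and $\sum\mathbb EY_i\ge1$, then $\Pr[\sum Y_i\ge1/16]\ge1/2$.*

*(b) If $\eta_i\in\{0,1\}$, possibly dependent, satisfy $\mathbb E\eta_i\ge5/8$, then $\Pr[\|(\eta_iv_i)_i\|\ge\|v\|/4]\ge1/2$.*

*Proof.* (a) Convexity gives $\mathbb Ee^{-3Y_i}\le\exp(-(1-e^{-3})\mathbb EY_i)$. So the complementary event has probability at most $e^{3/16-0.95}<1/2$.

(b) The random norm is at most $\|v\|$, and by Jensen's inequality its mean is at least $\frac58\|v\|$. The probability $P$ in question therefore satisfies $P+(1-P)/4\ge5/8$. ∎

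## B. Identity Testing for Every Symmetric Norm

### B.1 Upper Bounds (sufficient)

We say that $a$ *triggers* one of the following tests if it meets the stated sufficient condition for rejection.

**Lemma B.1 (mass test).** *Let $u_i\in[0,1]$ and $W=\sum u_i\lambda_i$. Reject when $\sum u_iX_i>100(1+W)$. If $a=0$, this happens with probability at most $10^{-3}/(1+W)$. If $\sum u_i|a_i|\ge300(1+W)$, it happens with probability at least $0.9$.*

*Proof.* The variance of the statistic is at most its mean. The mean is $W$ in the first case. In the second it is at least $\sum u_i|a_i|-W\ge200(1+W)$. Apply Chebyshev's inequality. ∎

**Lemma B.2 (collision test).** *There is an absolute constant $D\ge600$ with the following property. Let $k\ge2$, let $G_1,\dots,G_J$ be disjoint sets, and let $u_i\in[0,1]$ satisfy $\sum_{i\in G_j}u_i^2(\lambda_i/k)^k\le1$ for each $j$. Put*
$$t_j=\sum_{i\in G_j}u_i|a_i/k|^k.$$
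*There is a test that rejects with probability at most $2^{-k}/100$ if $a=0$, and with probability at least $0.9$ if $\sum_j(t_j+t_j^2)\ge D^k\sqrt J$.*

*Proof.* **The test.** Split the samples at random into $2k$ parts. This gives independent Poisson counts $X_{i1},\dots,X_{i,2k}$. The variables $Y_{ir}=2X_{ir}-\lambda_i/k$ have mean $a_i/k$ and variance $2(\lambda_i+a_i)/k$.

Let $F_i=Y_{i1}\cdots Y_{ik}$, with the last factor replaced by its absolute value if $k$ is odd. Write $s_i=|a_i/k|^k$ and $\ell_i=(\lambda_i/k)^k$. Then $\mathbb EF_i=0$ if $a_i=0$, and in general
$$\mathbb EF_i\ge s_i,\qquad \mathbb EF_i^2\le\Big(\frac{2\lambda_i}k+\frac{2|a_i|}k+\frac{a_i^2}{k^2}\Big)^k\le5^k(\ell_i+s_i+s_i^2). \tag{5}$$
Let $Z_j=\sum_{i\in G_j}u_iF_i$, and let $Z_j'$ be the independent copy formed from the other $k$ parts. Define
$$Z=\sum_jZ_j(1+Z_j'),\qquad \tau_i=20k\,(J^{1/4}/u_i)^{1/k},$$
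with $\tau_i=\infty$ if $u_i=0$. The test rejects if $Z\ge D^k\sqrt J/2$, or if $|X_i-\lambda_i|\ge\tau_i$ for some $i$ in a group.

**Large coordinates.** Note that $\tau_i\ge20k$ and $\tau_i^2\ge400k\lambda_i$. For $X\sim\mathrm{Poi}(\lambda)$ and $\tau\ge4k$, Bennett's inequality followed by Bernoulli's inequality gives
$$\Pr[|X-\lambda|\ge\tau]\le2(1+\tau/\lambda)^{-\tau/2}\le2(4k\lambda/\tau^2)^{2k}.$$
So when $a=0$, the second rule rejects with probability at most
$$2\cdot10^{-4k}J^{-1}\sum_i(u_i^2\ell_i)^2\le2\cdot10^{-4k}.$$
If some $|a_i|\ge2\tau_i$, Chebyshev's inequality shows that this rule fails to reject with probability at most $4(\lambda_i+|a_i|)/a_i^2<0.1$.

**No large coordinate.** Now suppose that $|a_i|<2\tau_i$ for all $i$. This includes the case $a=0$. Then $u_is_i\le40^kJ^{1/4}$. Put $\mu_j=\mathbb EZ_j\ge t_j$ and $M=400^k$. By (5),
$$v_j:=\operatorname{Var}Z_j\le M(1+J^{1/4}\mu_j).$$
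Let $Q=\mathbb EZ=\sum_j(\mu_j+\mu_j^2)$. By independence,
$$\operatorname{Var}Z=\sum_jv_j\big(\mu_j^2+(1+\mu_j)^2+v_j\big)\le\sum_j\big(1+2v_j^2+3v_j\mu_j^2\big)\le7M^2\big(J+J^{1/2}Q+J^{1/4}Q^{3/2}\big).$$
If $a=0$, then $Q=0$ and the first rule rejects with probability at most $28M^2D^{-2k}$. If $Q\ge D^k\sqrt J$, it fails to reject with probability at most $84M^2D^{-k/2}$. A large enough $D$ gives both claims. ∎

**Proof of Theorem 3.1.** The weights in Algorithm 1 satisfy the hypothesis of Lemma B.2, by (2) in step 2 and by construction in step 3. A main bucket with $j\ge0$ has $\sum_{G_j}\lambda_i>2^{j/2}$, so the errors in Lemma B.1 are summable. Including simulation failures, the algorithm rejects $B$ with probability less than $0.1$.

The count in step 1 has variance at most $\sigma^2+|a_1|$. That step therefore rejects with probability at least $0.9$ if $|a_1|\ge100\sigma$. It remains to show that if $a$ triggers no test in steps 2 and 3, then $\|(a_2,\dots,a_n)\|\le C(1+R)$.

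*Main buckets.* Put $P_{jk}=\sum_{G_j}|a_i/k|^k$ and $\Lambda_{jk}=\sum_{G_j}(\lambda_i/k)^k$. By (3), $h(x,y)\le2(t+t^2)$ for $t=x/\sqrt{1+y}$. Step 3 multiplies both $P_{jk}$ and $\Lambda_{jk}$ by $K^k$, so
$$K^k\sum_jh(P_{jk},\Lambda_{jk})\le2D^k\sqrt J=2D^kK^2.$$
Hence
$$\sum_jh(P_{jk},\Lambda_{jk})\le2D^k \tag{6}$$
for $2\le k\le m$. For $k>m$, (6) holds because $\sum_jP_{jk}\le(\|a\|_1/k)^k\le2^k$.

For each $i$ in a main bucket, independently pick a uniform index $i'$ from the same bucket and set $\xi_i=|a_{i'}|$. Set the other coordinates to zero. For $i\in G_j$,
$$\mathbb E(\xi_i/k)^k=P_{jk}/|G_j|,\qquad(\lambda_i/k)^k\ge2^{-k}\Lambda_{jk}/|G_j|.$$
By (6) and homogeneity, $\sum_ih(\mathbb E(\xi_i/2)^k,\lambda_i^k)\le(Dk)^k$.

We also need the first moments. If $j\ge0$, the untriggered mass test gives $\mathbb E\xi_i\le1200\lambda_i$. If $j<0$, then $\lambda_i>1$. The case $k=2$ and (3) then give $\mathbb E\xi_i^2\le C\lambda_i$, and so $\mathbb E\xi_i\le C\lambda_i$.

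Thus $\xi/C$ is hidden. Every index in a main bucket is picked with probability at least $1-1/e>5/8$. By Lemma A.1(b), the restriction of $a$ to the main buckets has norm at most $CR$.

*Tail.* Let $W=\sum_T\lambda_i$. Step 2 gives $\|a_T\|_1\le300(1+W)$ and $\|a_T\|_2\le2D$. If $W\le1$, then $\|a_T\|\le600$.

Otherwise $b=|a_T|/(2D)$ satisfies $\|b\|_1\le W$ and $\|b\|_2\le1$. Put $\pi_i=\lambda_i/W$. For $i,s\in T$ take independent $N_{is}\sim\mathrm{Poi}(\pi_i)$, and define a new vector by
$$\xi_i=\sum_{s\in T}b_sN_{is}\qquad(i\in T).$$
Then $\mathbb E\xi_i\le\lambda_i\le1$ and
$$\ln\mathbb Ee^{\xi_i}=\pi_i\sum_s(e^{b_s}-1)\le\mathbb E\xi_i+\pi_i.$$
Using $e^x\le1+x+2x^2$ on $[0,2]$, and then (2),
$$\sum_i\mathbb E[e^{\xi_i}-1-\xi_i]\le\sum_i(5\pi_i+4\lambda_i^2)\le21.$$
So $\sum_i\mathbb E\xi_i^k\le21\,k!$ for $k\ge2$, and $\xi/5$ is hidden.

Each $b_s$ is used at least once with probability $1-1/e$. Up to a permutation, $\xi$ dominates a vector obtained by merging the entries that are used. Lemma A.1(b) gives $\|b\|\le20R$, which completes the proof. ∎

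### B.2 Lower Bounds (necessary)

**Lemma B.3.** *Let $y>0$, and let $z\ge-y$ be a random variable with mean zero. Put $P_0=\mathrm{Poi}(y)$ and $P_1=\mathbb E\,\mathrm{Poi}(y+z)$. Then*
$$H^2(P_0,P_1)\le4\sum_{k\ge2}\frac{2^k}{k!}\,h\big(\mathbb E|z|^k,y^k\big).$$

*Proof.* Assume that the right side is finite. Then $\mathbb Ee^{2|z|}<\infty$ by (3). Let $Q_k$ be the signed measure with generating function $(s-1)^ke^{y(s-1)}$, so that $\|Q_k\|_1\le2^k$. Expanding $e^{z(s-1)}$ gives the absolutely convergent series
$$P_1-P_0=\sum_{k\ge2}\frac{\mathbb Ez^k}{k!}Q_k.$$
Comparing coefficients in (4) shows that $\sum_xQ_k(x)Q_l(x)/P_0(x)$ equals $k!/y^k$ if $k=l$, and zero otherwise.

Let $U$ be the sum of the terms with $\mathbb E|z|^k>y^k$, and let $V$ be the sum of the rest. Pointwise,
$$(\sqrt{P_1}-\sqrt{P_0})^2\le\min\{|U+V|,(U+V)^2/P_0\}\le2|U|+4V^2/P_0.$$
After summing over $x$, a term of $U$ contributes at most $2\cdot2^k\mathbb E|z|^k/k!$. By orthogonality, a term of $V$ contributes at most $4(\mathbb E|z|^k)^2/(k!y^k)$. Now apply (3). ∎

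We use the following amplification. Suppose that an $m$-sample tester exists. Poisson counts with intensity vector $\nu$ provide $\mathrm{Poi}(\|\nu\|_1)$ samples from $\nu/\|\nu\|_1$. By a majority vote, there is an absolute constant $L\ge2$ such that these counts give a test with error at most $0.001$ whenever $\|\nu\|_1\ge Lm/2$.

**Proof of Theorem 3.2.** *The term $\sigma$.* First take $A=(1-t)B+te_2$ with $t=1/(10m)$. The two laws of $m$ samples are within total variation $0.1$, and $\|A-B\|\ge t/2$.

If $mB_1(1-B_1)\ge1$, also take $A=(1-t)B+te_1$ with $t=\frac1{10}\sqrt{B_1/(m(1-B_1))}\le\frac1{10}$. Then $\chi^2(A,B)=1/(100m)$, so the sample laws are again within $0.1$. Here $\|A-B\|\ge\frac1{10}\sqrt{B_1(1-B_1)/m}$. Together these give $\epsilon^*\ge c\sigma/m$.

*The term $R$.* Let $\xi$ be hidden with $\Pr[\|\xi\|\ge r]\ge1/2$. With independent fair bits $\eta_i$, set
$$\zeta_i=\eta_i\xi_i-\tfrac12\mathbb E\xi_i,\qquad\zeta_1=0.$$
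Then $\mathbb E\zeta_i=0$ and $\zeta_i\ge-\lambda_i/2$. Since $|\zeta_i|\le\max\{\eta_i\xi_i,\frac12\mathbb E\xi_i\}$, we also have $\mathbb E|\zeta_i|^k\le\mathbb E\xi_i^k$.

Flipping all the bits gives an identically distributed vector $\zeta'$ with $|\zeta-\zeta'|=\xi$. Hence $\Pr[\|\zeta\|\ge r/2]\ge1/4$. It follows that $\Pr[\|\zeta_S\|\ge r/4]\ge1/8$, where $S$ is either the set of even indices or the set of odd indices above $1$. Replace $\zeta$ by $\zeta_S$.

Compare the intensities $L\lambda$ and $\nu=L\lambda+\gamma\zeta\ge L\lambda/2$, where $\gamma$ is a small constant. Coordinates with $\lambda_i=0$ are unchanged. By Lemma B.3 and (1), the two laws of the counts satisfy
$$H^2\le4\sum_{k\ge2}\frac{(2\gamma k)^k}{k!}\le4\sum_{k\ge2}(2e\gamma)^k.$$
Choose $\gamma$ so that their total variation distance is at most $0.01$.

Let $A=\nu/\|\nu\|_1$, $d=\sum_i\zeta_i$ and $w=\zeta-dB$. Then $A-B=\gamma w/\|\nu\|_1$. The map $i\mapsto i-1$ sends $S$ into its complement, where $w=-dB$, and $B_{i-1}\ge B_i$. Therefore $\|dB_S\|\le\|w\|$, and so $\|\zeta\|\le2\|w\|$.

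By Markov's inequality, $\|\nu\|_1\le16Lm$ except with probability $1/16$. Thus
$$\Pr\big[\|A-B\|\ge\gamma r/(128Lm)\big]\ge1/16.$$
An amplified tester for this distance would reject with probability above $0.06$ under the mixture, and at most $0.001$ under $B$. This contradicts the total variation bound. ∎

**Proof of Theorem 3.3.** For a large integer $s$, put $J=s^2$, $\mu=2^J$ and $m=J\mu$, so that $J\asymp\log m$. Let $B$ consist of $J$ blocks, where block $j$ has $n_j=2^j$ equally likely coordinates and total mass $1/J$. On that block $\lambda_i=\mu/n_j\ge1$.

For $S\subseteq\{1,\dots,J\}$ of size $s$, define
$$\|v\|_S=\sum_{j\in S}n_j^{-1/4}\,\mathrm{top}_{n_j}(v),\qquad\|v\|_*=\max_S\|v\|_S.$$
These norms are symmetric and have $\|e_1\|\le C$. We leave them unnormalized, which only replaces $\sigma$ by $\sigma\|e_1\|\le C\sqrt\mu$ in the definition of $\rho$.

Let $x_l(v)$ be $n_l^{1/4}$ times the $\ell_2$ norm of $v$ on block $l$. By Cauchy–Schwarz,
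$$\|v\|_S\le\sum_l\omega_lx_l(v),\qquad\omega_l=\sum_{j\in S}2^{-|j-l|/4}\le C,\qquad\sum_l\omega_l\le Cs. \tag{7}$$
Put $\epsilon_0=s^{3/4}\sqrt\mu/m$.

*For each $\|\cdot\|_S$, we have $\epsilon^*\le C\epsilon_0$.* Apply Lemma B.2 with Poisson parameter $m/100$, order $2$, one group, and weight $c\,\omega_l\sqrt{n_l}/(\mu\sqrt s)$ on block $l$. These weights are admissible by (7). If the test is not triggered, then $a=m(A-B)$ satisfies $\sum_l\omega_lx_l(a)^2\le C\mu\sqrt s$. By (7) and Cauchy–Schwarz, $\|a\|_S\le Cm\epsilon_0$.

*For $\|\cdot\|_*$, we have $\rho\le C\epsilon_0$.* Let $\xi$ be hidden, and let $c_l$ be the contribution of block $l$ to (1) at $k=2$. Then $\sum c_l\le4$. By subadditivity and (3), sums over block $l$ satisfy
$$\sum_i\mathbb E\xi_i^2\le C\mu\sqrt{c_l/n_l},\qquad\sum_i\mathbb E\xi_i^4\le C\mu^2n_l^{-3/2}.$$
Independence gives $\mathbb Ex_l(\xi)^4\le C\mu^2(c_l+n_l^{-1/2})$, so $\mathbb E\|x(\xi)\|_4^4\le C\mu^2$. By (7) and Hölder's inequality, $\|\xi\|_*\le Cs^{3/4}\|x(\xi)\|_4$. Markov's inequality now gives $R\le Cm\epsilon_0$.

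*The hard mixture.* Consider a tester with $Km$ samples, where $K\ge1$. Divide the blocks into $s$ groups of size $s$, and form $S$ by choosing one block uniformly from each group. In each chosen block $j$, pair the coordinates. Multiply the two probabilities in each pair by $1+\gamma_j$ and $1-\gamma_j$, in an independent random order, where
$$\gamma_j=\frac{n_j^{1/4}}{2\sqrt{K\mu}}\le1.$$
Let $A,A'$ be independent draws from this construction. The divergence of the resulting sample mixture from the null satisfies
$$1+\chi^2\le\mathbb E\exp\Big(Km\sum_i\frac{(A_i-B_i)(A_i'-B_i)}{B_i}\Big).$$
A block chosen in both draws contributes a factor $\cosh(2K\mu\gamma_j^2/n_j)^{n_j/2}\le e^{1/16}$. Hence
$$1+\chi^2\le\big(1+(e^{1/16}-1)/s\big)^s<1.07,$$
and the total variation distance is below $1/3$.

Every draw satisfies $\|A-B\|_*\ge\|A-B\|_S\ge\epsilon_0s^{1/4}/(2\sqrt K)$. Both tasks therefore require $K\ge c\sqrt s/t^2$ once $s$ is large. Finally, $\sqrt s\asymp\log^{1/4}m$. ∎

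## C. Identity Testing for Orlicz and $\ell_p$ Norms

**Proof of Theorem 4.1.** The lower bound is Theorem 3.2. Step 1 of Algorithm 1 handles coordinate $1$, so we restrict all vectors to $i\ge2$.

Let $r=16R+1$ and $k_0=\lceil m\rceil+1$. For $b\in[0,m]^{n-1}$, define the array $x(b)$ by $x_{ik}(b)=(b_i/k)^k$ for $1\le k\le k_0$. Consider the compact convex sets
$$\mathcal F=\operatorname{conv}\{x(b):\|b\|\ge r\},$$
$$\mathcal M=\Big\{x\ge0:\ x_{i1}\le\lambda_i\text{ for all }i,\ \ \sum_ih\big(x_{ik},(\lambda_i/k)^k\big)\le1\text{ for }2\le k\le k_0\Big\}.$$
If $\mathcal F$ is empty, then $\|a\|<r$ always holds and no further test is needed.

*The sets are disjoint.* Otherwise some random $b$ has $\|b\|\ge r$ surely and $\mathbb Ex(b)\in\mathcal M$. Let $\xi$ have independent coordinates with the same marginals as $b$. It satisfies (1) for $k\le k_0$. For larger $k$,
$$\sum_i\mathbb E\xi_i^k\le m^{k-1}\sum_i\lambda_i\le k^k.$$
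So $\xi$ is hidden. Moreover,
$$\sum_i\mathbb E\min\{1,\Phi(\xi_i/r)\}=\mathbb E\sum_i\min\{1,\Phi(b_i/r)\}\ge1.$$
By Lemma A.1(a), $\sum_i\Phi(\xi_i/r)\ge1/16$ with probability at least $1/2$. On this event, convexity of $\Phi$ gives $\|\xi\|\ge r/16>R$. This contradicts the definition of $R$.

*The weights.* The set $\mathcal M$ is downward closed in the nonnegative orthant. We may therefore strictly separate $\mathcal F$ from the closed convex set of arrays lying below some point of $\mathcal M$. After scaling, this gives $u\ge0$ with
$$\langle u,x\rangle\le1\text{ on }\mathcal M,\qquad\langle u,x\rangle\ge1\text{ on }\mathcal F.$$
The first inequality gives $\sum_iu_{i1}\lambda_i\le1$.

Fix $k\ge2$ and put $\ell_i=(\lambda_i/k)^k$. An array with a single entry $x_{ik}=1$ lies in $\mathcal M$, so $u_{ik}\le1$. If $\sum_lu_{lk}^2\ell_l>0$, then the array whose only nonzero column is
$$x_{ik}=u_{ik}\ell_i\Big/\sqrt{\textstyle\sum_lu_{lk}^2\ell_l}$$
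also lies in $\mathcal M$. Hence $\sum_iu_{ik}^2\ell_i\le1$.

*The tester.* Run the mass test with weights $\min\{1,u_{i1}\}$. For each $2\le k\le k_0$, run the collision test with one group and weights $u_{ik}$. Together these reject $a=0$ with probability less than $0.01$.

Suppose that none is triggered, and let $S=\{i:u_{i1}>1\}$. The mass condition gives $\|a_S\|\le600$. The vector $b=|a_{S^c}|/(2D)$ satisfies
$$\langle u,x(b)\rangle\le\sum_{k=1}^{k_0}2^{-k}<1,$$
so $\|b\|<r$. Hence $\|a\|\le600+2Dr\le C(1+R)$. ∎

**Proof of Theorem 4.2.** Constants in this proof may depend on $p$. Put
$$V=\Big(\sum_{i\ge2}\lambda_i^p\Big)^{1/2},\qquad W=\Big(\sum_{i>I}\lambda_i^k\Big)^{1/2}.$$
By Theorem 4.1, it suffices to show that $1+R^p\asymp1+V+W^\theta$. Note that $p=\theta k+(1-\theta)(k+1)$.

*Upper bound.* Let $\xi$ be hidden, and let $c_i$ be the sum of coordinate $i$'s contributions to (1) at orders $k$ and $k+1$. Then $\sum c_i\le C$, and (3) gives
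$$\mathbb E\xi_i^j\le c_i+\sqrt{c_i\lambda_i^j}\qquad(j=k,k+1).$$
Let $S=\{i\ge2:\lambda_i^{k+1}\le c_i\}$.

Outside $S$, we have $c_i\le C\lambda_i^j$ for both values of $j$. Hölder's inequality gives $\mathbb E\xi_i^p\le C\sqrt{c_i}\,\lambda_i^{p/2}$. By Cauchy–Schwarz, these terms sum to at most $CV$.

Next, $\sum_S\lambda_i^k\le C(1+W^2)$. This is clear unless $S$ contains an index at most $I$. In that case $I\ge2$ and $\lambda_I\le C$. Minimality of $I$ gives $1<\lambda_I(\lambda_I^k+W^2)$, so
$$\sum_{i\in S,\,i\le I}\lambda_i^k\le\lambda_I^{-1}\sum_Sc_i\le C(1+W^2).$$
It follows that $\sum_S\mathbb E\xi_i^k\le C(1+W)$. Also $\sum_S\mathbb E\xi_i^{k+1}\le C$. Hölder's inequality gives $\sum_S\mathbb E\xi_i^p\le C(1+W)^\theta$. Markov's inequality now yields $R^p\le C(1+V+W^\theta)$.

*Lower bound by $V$.* Assume that $V\ge1$. Let $\xi_i=\sqrt{\lambda_i}$ with probability $\pi_i=\lambda_i^{p/2}/V$, and let $\xi_i=0$ otherwise. Since $\pi_i\le\sqrt{\lambda_i}$ and $\sum\pi_i^2=1$, this vector is hidden. The variables $\xi_i^p/V$ lie in $[0,1]$ and their means sum to $1$. Lemma A.1(a) gives $R^p\ge V/16$.

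*Lower bound by $W^\theta$.* Assume that $W\ge2$. Put $b=2/W$ and $G=\{i>I:\lambda_i\le b^2\}$. Since $\sum_{i>I}\lambda_i^{k+1}\le1$,
$$\sum_G\lambda_i^k\ge W^2-b^{-2}\ge W^2/2.$$
For $i\in G$, let $\xi_i=b$ with probability $(\lambda_i/b)^k/W$. All other values are zero. Then $\mathbb E\xi_i^j=\lambda_i^kb^{j-k}/W$, and in particular $\mathbb E\xi_i\le\lambda_i$. For $2\le j\le k$,
$$\sum_Gh(\mathbb E\xi_i^j,\lambda_i^j)\le W^{-2}\sum_G\lambda_i^k(\lambda_i/b^2)^{k-j}\le1.$$
For $j>k$, we have $\sum_G\mathbb E\xi_i^j\le Wb=2$. So $\xi$ is hidden.

Finally, $\xi_i^p\le1$ and $\sum\mathbb E\xi_i^p\ge(W/2)^\theta\ge1$. Lemma A.1(a) gives $R^p\ge(W/2)^\theta/16$. ∎

## D. Uniformity, Worst-Case Identity and Closeness Testing

This section proves Theorem 5.1.

### D.1 Upper Bounds (sufficient)

**Uniformity.** Put $\Lambda_k=n(m/(nk))^k$. For $2\le k\le m$, run the collision test with one group and constant weight $(1+\Lambda_k)^{-1/2}$. If no test is triggered, then
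$$\|a\|_k\le Dk\big(1+\Lambda_k^{1/(2k)}\big).$$
For $k>m$ this follows from $\|a\|_1\le2m$. Hence $A-B\in D\,\mathcal U$.

**Identity.** Run the collision test of order $2$ with one group and $u_i=\min\{1,(m\lambda_i)^{-1/2}\}$. These weights are admissible because $\sum u_i^2\lambda_i^2\le1$. If the test is not triggered, then $\sum u_ia_i^2\le C$.

On $S=\{i:m\lambda_i\ge1\}$, Hölder's inequality gives
$$\sum_S|a_i|^{4/3}\le\Big(\sum_S\frac{a_i^2}{\sqrt{\lambda_i}}\Big)^{2/3}\Big(\sum_S\lambda_i\Big)^{1/3}\le Cm^{2/3}.$$
On the complement, $\|a_{S^c}\|_{4/3}\le\|a_{S^c}\|_1^{1/2}\|a_{S^c}\|_2^{1/2}\le C\sqrt m$. Hence $A-B\in C\,\mathcal I$.

**Closeness.** Put $y_i=m(A_i+B_i)$, and take three independent Poisson samples from each distribution. The first pair gives pooled counts $N_i\sim\mathrm{Poi}(y_i)$. The other two pairs give differences of counts $Y_i,Y_i'$, each with mean $a_i$ and variance $y_i$. Define
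$$w_i=(1+N_i)^{-1/2},\quad Z=\sum w_iY_iY_i',\quad Q=\sum w_ia_i^2,\quad V=\sum w_i^2y_i^2.$$
Since $y_i\,\mathbb E(1+N_i)^{-1}\le1$, both $V$ and $\sum N_i$ have mean at most $2m$. With probability at least $0.98$, both are at most $200m$. Condition on counts $N_i$ for which this holds.

Then $\mathbb EZ=Q$ and $\operatorname{Var}Z\le V+2\sqrt V\,Q$. For a large constant $C_1$, the threshold $C_1\sqrt m/2$ distinguishes $Q=0$ from $Q\ge C_1\sqrt m$ with error at most $0.1$.

Suppose that $Q<C_1\sqrt m$, and let $S=\{i:N_i\ge1\}$. Then
$$\sum_S|a_i|^{4/3}\le Q^{2/3}\Big(\sum_S(1+N_i)\Big)^{1/3}\le Cm^{2/3},\qquad\|a_{S^c}\|_2^2\le Q\le C\sqrt m.$$
Hence $\|A-B\|\le C(\alpha+\beta)$.

### D.2 Lower Bounds (necessary)

**Uniformity.** Let $a\in m\,\mathcal U$, arranged so that $|a_1|$ is smallest. Then $\|(a_2,\dots,a_n)\|\ge\|a\|/2$. Draw $\xi_2,\dots,\xi_n$ independently and uniformly from the list $|a_2|,\dots,|a_n|$.

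We have $\mathbb E\xi_i\le2m/n$ and $\sum_i|a_i/k|^k\le2^k(1+\sqrt{\Lambda_k})$. By (3), the sum in (1) is at most
$$k^k\,h\big(2^k(1+\sqrt{\Lambda_k}),\Lambda_k/2\big)\le(Ck)^k.$$
So $\xi/C$ is hidden. Lemma A.1(b) gives $R\ge c\|a\|$, and Theorem 3.2 applies.

**Identity.** Let $v\in\mathcal I$ be nonnegative and decreasing. Set $B_i=(v_i+m^{2/3}v_i^{4/3})/2$, and add any remaining mass to $B_1$. The deterministic vector $\xi_i=mv_i/2$, for $i\ge2$, satisfies $\xi_i\le\lambda_i$ and
$$\sum_{i:\,\xi_i>0}(\xi_i^2/\lambda_i)^2\le m^{2/3}\sum_iv_i^{4/3}\le1.$$
Since $h(\xi_i^k,\lambda_i^k)\le(\xi_i^2/\lambda_i)^k$, it is hidden. As $v_1\le m^{-1/2}$, we get $\rho(B,m)\ge(\|v\|-m^{-1/2})/2$.

A fair coin has $\rho\ge m^{-1/2}/2$. So one of these two references has $\rho\ge\|v\|/4$, and Theorem 3.2 applies.

**Closeness.** A closeness tester also tests identity, so its radius is at least $c\alpha$. Let $v\ge0$ be decreasing and attain $\beta$. By Hölder's inequality, its first $m$ coordinates form a vector in $\mathcal I$. It therefore suffices to bound the radius below by $c\|(v_i)_{i>m}\|$.

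For $i>m$, put $a_i=mv_i$. Then $a_i\le m^{-1/4}$, $\sum a_i^2\le\sqrt m$ and $\sum a_i\le m$. Set $\pi_i=\sqrt m\,a_i^2/4\le1/4$ and $b_i=\gamma a_i$, where $\gamma$ is a small constant.

We assign each coordinate a pair of Poisson intensities, one for each distribution. Coordinate $1$ receives $(Lm,Lm)$, and coordinates $2,\dots,m$ receive $(0,0)$. Independently, each $i>m$ is *masked* with probability $\pi_i$ and then receives $(1,1)$. An unmasked coordinate receives

- $(b_i,b_i)$ under the null;
- $(2b_i,0)$ or $(0,2b_i)$, with equal probability, under the alternative.

The null law of the counts at $i$ dominates $\pi_i\mathrm{Poi}(1)^{\otimes2}$. By (4), when $a_i>0$ the $\chi^2$ divergence at $i$ is at most
$$\frac{e^{2(1-b_i)^2}\big(\cosh(2b_i^2)-1\big)}{\pi_i}\le\frac{C\gamma^4a_i^2}{\sqrt m}.$$
These bounds sum to at most $C\gamma^4$. For small $\gamma$, the two experiments are within total variation $0.01$.

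Normalize the two intensity vectors to obtain $A$ and $B$. Under the null, $A=B$. Under the alternative, both total intensities are at most $8(L+2)m$ except with probability $1/4$. When they are, every unmasked coordinate has $|A_i-B_i|\ge cv_i$.

By Lemma A.1(b), $\|A-B\|\ge c\|(v_i)_{i>m}\|$ with probability at least $1/4$. An amplified tester for this distance would contradict the total variation bound. ∎
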